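# Exact Minimum Depth of Zero-Padded Convolutional Networks with Isotropic Kernels on Large Cubic Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang and Kang proved that zero-padded convolutional neural networks (CNNs) with kernel size three become universal on a grid of side $d\ge4$ at depth exactly $d-1$, in every dimension. Their construction shifts the input in prescribed directions. We ask what remains when every kernel is *isotropic*, that is, invariant under the rotations and reflections of the grid. Such networks can only approximate maps that commute with these symmetries.

Consider a cubic grid of dimension $D\ge2$, kernel size $2k+1$, side $d\ge(12D+6)k-2D-3$, a continuous non-polynomial activation function, and unlimited channels. We prove that isotropic CNNs approximate every continuous equivariant tensor-to-tensor map uniformly on compact sets, and that the minimum depth is exactly $\lceil(d+D-3)/k\rceil$. For kernel size three, isotropy therefore costs exactly $D-2$ layers. The lower bound comes from two explicit inputs of opposite handedness. Under the same assumptions, the minimum depth for $L^p$ approximation, $1\le p<\infty$, is $\lceil(d-1)/k\rceil$.

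## Highlights

These statements concern kernel size three, cubic grids with $D\ge2$ and $d\ge10D+3$, and continuous non-polynomial activation functions.

- Zero-padded CNNs with $D+1$ weights per kernel, in place of $3^D$, are universal among maps equivariant under the symmetries of the cube.
- Their minimum depth in the uniform norm is $d+D-3$. It exceeds the receptive-field bound by $D-2$.
- Their minimum depth in $L^p$ is $d-1$.

## 1. Introduction

A *fully convolutional network* maps a tensor to another tensor of the same spatial shape. A class of networks has the *universal approximation property* (UAP) if it is dense in the relevant space of maps. Hwang and Kang (2022) showed that zero padding gives these networks the UAP, because the boundary tells each pixel where it is. For kernel size three and side $d\ge4$, they found the minimum depth to be $d-1$. This is the first depth at which every output pixel can depend on every input pixel.

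Their proof has a second ingredient: a kernel can select one particular neighbor of a pixel. The padding supplies position, and the kernels supply direction. It is natural to ask whether the second ingredient can be removed.

We therefore study **isotropic kernels**, which for two-dimensional images and kernel size three have the form

$$\begin{bmatrix}\gamma&\beta&\gamma\\ \beta&\alpha&\beta\\ \gamma&\beta&\gamma\end{bmatrix}.$$

They are the simplest way to make a CNN commute with rotations and flips. They are also regarded as weak. Dudar and Semenov (2018), for example, attribute their poor accuracy to an inability to detect the relative orientation of edges.

We show that, on a sufficiently large cube, zero padding supplies direction as well as position, and we compute exactly how many layers this takes. For continuous non-polynomial activation functions and grids satisfying Condition 1 below, our contributions are the following.

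- Isotropic CNNs of depth $N$ approximate all continuous equivariant maps uniformly on compact sets if $kN\ge d+D-3$.
- If $kN<d+D-3$, they have error at least $1/2$ on an explicit set of two inputs, whatever their width.
- The same threshold governs the approximation of *arbitrary* continuous maps on compact sets that are disjoint from their rotated and reflected copies.
- For $L^p$ approximation of equivariant maps, the threshold is $kN\ge d-1$.

| | Weights per kernel | Targets | Norm | Minimum depth |
|---|---|---|---|---|
| Hwang and Kang (2022) | $3^D$ | continuous | uniform | $d-1$ |
| Theorem 1 | $D+1$ | continuous, equivariant | uniform | $d+D-3$ |
| Theorem 2 | $D+1$ | continuous, equivariant | $L^p$ | $d-1$ |

*Table 1. Kernel size three, $D\ge2$, and $d\ge10D+3$.*

### 1.1 Organization

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 states the theorems and develops the lower and upper bounds. Section 5 lists the remaining questions. The longer proofs are in the appendices.

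## 2. Related Works

Zhou (2020) and He et al. (2022) proved universality of CNNs with a fully connected last layer. Petersen and Voigtlaender (2020) and Li et al. (2022) treated translation-equivariant maps under cyclic padding. The closest work is Hwang and Kang (2022), from which we take the problem and the idea of propagating position information inward from the boundary. More recently, Stier (2026) converted shallow zero-padded CNNs into deep narrow ones, and Cai and Tai (2026) characterized the universality of zero-padded convolutional flows. All these results allow directional kernels.

Rotation equivariance is usually obtained by letting the group act on the channels too (Cohen and Welling, 2016; Weiler and Cesa, 2019). The universal rotation-equivariant networks of Yarotsky (2022) also use features that transform non-trivially. In an isotropic CNN, every channel is a scalar field. Such networks have been studied experimentally (Dudar and Semenov, 2018; Mordvintsev et al., 2022). We know of no earlier universality theorem or sharp depth bound for them on zero-padded grids.

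An isotropic CNN is a message-passing network. The relation between such networks and color refinement is due to Xu et al. (2019) and Morris et al. (2019), and its combination with the Stone–Weierstrass theorem is standard (Azizian and Lelarge, 2021). Lemma 4 is a version of that argument. Our work lies in determining how many rounds of refinement recover the input.

Corollary 7(1) is related to the finite determining windows for balanced lattice colorings of Antoneli et al. (2005). Hiding a sign from a refinement procedure, as in our lower bound, is in the spirit of Cai, Fürer and Immerman (1992). Finally, Neuberger et al. (2020) conjectured that every equitable partition of a planar grid graph is an orbit partition. Our upper bound is a rigidity statement of that kind. It uses diagonal neighbors, so it does not settle their conjecture.

## 3. Notation and Definition

### 3.1 Notations

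We write $[i,j]$ for an interval of integers and $e_1,\dots,e_D$ for the standard basis of $\mathbb Z^D$. Put $\mathbf 1_I=\sum_{i\in I}e_i$ and $\mathbf 1=\mathbf 1_{[1,D]}$. The Euclidean norm is $\|\cdot\|$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. Set

$$n=d-1,\qquad H=\lfloor n/2\rfloor,\qquad \Omega=[0,n]^D,\qquad \Omega^\circ=[k,n-k]^D .$$

Elements of $\Omega$ are *pixels*. The center of $\Omega$ is $o=\frac n2\mathbf 1$, and $B(a,r)=\{b\in\Omega:\|b-a\|_\infty\le r\}$. The space of tensors with $c$ channels is $X_c=\{x:\Omega\to\mathbb R^c\}$.

Let $G$ be the symmetry group of $\Omega$. It is generated by the coordinate permutations and the reflections $a_i\mapsto n-a_i$. It acts on tensors by $(gx)(a)=x(g^{-1}a)$. A map $f:X_c\to X_{c'}$ is *equivariant* if $f(gx)=gf(x)$ for all $g\in G$ and $x\in X_c$.

### 3.2 Definitions

- **Type:** A type is an orbit $T$ of the signed coordinate permutations on $[-k,k]^D$. The *$T$-neighbors* of a pixel $a$ form the set $\Gamma_T(a)=(a+T)\cap\Omega$. In particular, $a$ is its own neighbor of type $\{0\}$. For $k=1$ there are $D+1$ types.

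- **Isotropic Convolution:** A kernel on $[-k,k]^D$ is isotropic if it is constant on each type. The corresponding zero-padded convolutions are the linear combinations of the operators
$$(A_Tx)(a)=\sum_{b\in\Gamma_T(a)}x(b).$$
Each $A_T$ is symmetric and commutes with $G$.

- **Isotropic CNN:** An isotropic layer is a map $C(x)(a)=\sum_TW_T(A_Tx)(a)+\delta$. The matrices $W_T$ and the bias vector $\delta$ do not depend on $a$. We denote by $\Sigma^N_{c,c'}$ the set of maps
$$C_N\circ\sigma\circ C_{N-1}\circ\dots\circ\sigma\circ C_1:X_c\to X_{c'}$$
with isotropic layers and arbitrary numbers of hidden channels. The activation function $\sigma$ acts entrywise. Every such map is equivariant.

- **Color:** Define $\chi_0(x,a)=x(a)$ and $\chi_1(x,a)=\big((A_Tx)(a)\big)_T$. For $l\ge1$, define
$$\chi_{l+1}(x,a)=\big(\{\!\{\chi_l(x,b):b\in\Gamma_T(a)\}\!\}\big)_T .$$

- **Complete Pixel:** A pixel $a$ is *$l$-complete* if, for all $x,y\in X_c$ and $a'\in\Omega$, the equality $\chi_l(x,a)=\chi_l(y,a')$ implies $(y,a')=(gx,ga)$ for some $g\in G$.

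The following properties are immediate from the definition of colors.

- **(C1)** $\chi_{l+1}(x,a)$ determines $\chi_l(x,a)$.
- **(C2)** $\chi_l(gx,ga)=\chi_l(x,a)$ for $g\in G$.
- **(C3)** For fixed $a$, the color $\chi_l(x,a)$ depends only on the restriction of $x$ to $B(a,kl)$.
- **(C4)** Suppose that a type-preserving bijection $\beta$ from the neighbors of $a$ to those of $a'$ satisfies $\chi_l(x,b)=\chi_l(y,\beta b)$ for all $b$. Then $\chi_{l+1}(x,a)=\chi_{l+1}(y,a')$. For $l\ge1$, the converse also holds.

## 4. Main Theorem

### 4.1 Problem Formulation

We say that $\Sigma^N_{c,c'}$ has the *equivariant UAP* if it approximates every continuous equivariant $f:X_c\to X_{c'}$ uniformly on every compact set. No larger class of targets is possible, because limits of equivariant maps are equivariant. The channel numbers $c,c'\ge1$ are arbitrary throughout.

**Condition 1.** $D\ge2$, $k\ge1$, and $d\ge(12D+6)k-2D-3$. The last inequality is equivalent to $H\ge(6D+3)k-D-2$.

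**Theorem 1 (Minimum Depth in the Uniform Norm).** *Assume Condition 1, and let $\sigma$ be continuous and non-polynomial. Then $\Sigma^N_{c,c'}$ has the equivariant UAP if and only if*
$$kN\ge d+D-3 .$$

**Theorem 2 (Minimum Depth in $L^p$).** *Under the same assumptions, let $1\le p<\infty$. Then $\Sigma^N_{c,c'}$ approximates every continuous equivariant map in $L^p(K)$, for Lebesgue measure and every compact $K\subset X_c$, if and only if $kN\ge d-1$.*

Call a compact set $K\subset X_c$ *oriented* if $gK\cap K=\emptyset$ for all $g\ne\mathrm{id}$. On such sets, equivariance imposes no restriction.

**Corollary 3.** *Under the assumptions of Theorem 1, $\Sigma^N_{c,c'}$ is dense in $C(K,X_{c'})$ for every oriented compact set $K$ if and only if $kN\ge d+D-3$.*

Condition 1 is assumed from now on unless stated otherwise.

### 4.2 Lemmas

The first lemma reduces approximation to a question about colors. Fix a compact $K\subset X_c$. Let $\mathcal V_l\subset C(K\times\Omega)$ consist of the functions $(x,a)\mapsto F(x)(a)$ with $F\in\Sigma^l_{c,1}$. Let $\mathcal A_l$ be the closed linear span of $\{\sigma\circ\varphi:\varphi\in\mathcal V_l\}$.

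**Lemma 4.** *Let $l\ge1$.*

1. *For any $\sigma$ and any $F\in\Sigma^l_{c,c'}$, the value $F(x)(a)$ depends only on $\chi_l(x,a)$.*
2. *If $\sigma$ is continuous and non-polynomial, then $\mathcal A_l$ consists of all continuous functions on $K\times\Omega$ that depend only on $\chi_l$. Moreover, $\sum_TA_T\varphi_T\in\overline{\mathcal V_{l+1}}$ whenever all $\varphi_T\in\mathcal A_l$.*

The second lemma says that the padding reveals the position of a pixel up to symmetry.

**Lemma 5.** *If $k(l-1)\ge H$ and $\chi_l(x,a)=\chi_l(y,a')$, then $a'\in Ga$.*

These lemmas are proved in Appendices A.1 and A.2. The next one shows that isotropic sums lose no information when they are known on a large enough box.

**Lemma 6.** *Let $Q\subset\mathbb Z^D$ be a box with at least $2D$ points on each side, and let $u:\mathbb Z^D\to\mathbb R$. If $\sum_{v\in T}u(b+v)=0$ for all $b\in Q$ and all types $T$, then $u=0$ on $Q+[-k,k]^D$.*

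**Proof.** First let $k=1$. Since $Q$ is a union of cubes with $2D$ points on each side, we may assume that it is such a cube. Place the origin at its center. Then $Q$ and $Q^+=Q+[-1,1]^D$ consist of the points of $(\mathbb Z+\frac12)^D$ with maximum norm at most $D-\frac12$ and $D+\frac12$, respectively.

Suppose that $u(a)\ne0$ for some $a\in Q^+$, and choose such an $a$ of least Euclidean norm. The type $\{0\}$ shows that $a\notin Q$. By symmetry, assume
$$D+\tfrac12=a_1\ge\dots\ge a_D>a_{D+1}:=0 .$$
Then $a_j-a_{j+1}>1$ for some $j\in[1,D]$. Put $v=\mathbf 1_{[1,j]}$ and $b=a-v\in Q$.

The coordinates of $b$ are positive, and each of the first $j$ is strictly larger than all the remaining ones. Hence $\langle b,v'\rangle<\langle b,v\rangle$ for every $v'\ne v$ of the same type as $v$. This gives $\|b+v'\|<\|a\|$, so $u(b+v')=0$. The sum over this type at $b$ is therefore $u(a)\neq0$, a contradiction.

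For $k>1$, use induction. The convolution on $\mathbb Z^D$ of isotropic kernels of radii $1$ and $k-1$ is isotropic of radius $k$. Thus, for every isotropic kernel $w$ of radius $1$, the function $w*u$ satisfies the hypothesis for $k-1$. It vanishes on $Q+[1-k,k-1]^D$. Apply the case $k=1$ to that box. ∎

**Corollary 7.**

1. *Let $Q\subset\Omega$ be a box with at least $2D$ points on each side. If $\chi_l(x,b)=\chi_l(y,b)$ for all $b\in Q$, then $x=y$ on $(Q+[-kl,kl]^D)\cap\Omega$.*
2. *There are linear maps $R_T:X_1\to X_1$ that commute with $G$, take values supported on $\Omega^\circ$, and satisfy $\sum_TA_TR_T=\mathrm{Id}$.*

**Proof.** (1) Let $l\ge2$, and fix a color $\gamma$. Apply Lemma 6 to the difference of the indicators of $\{\chi_{l-1}(x,\cdot)=\gamma\}$ and $\{\chi_{l-1}(y,\cdot)=\gamma\}$, extended by zero outside $\Omega$. Since $\gamma$ is arbitrary, the colors of level $l-1$ agree on the box $(Q+[-k,k]^D)\cap\Omega$. For $l=1$, apply the lemma to each channel of $x-y$ instead. Iterating proves the claim.

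(2) Let $E$ be multiplication by the indicator of $\Omega^\circ$, and put $S=\sum_TA_TEA_T$. Then $\langle u,Su\rangle=\sum_T\|EA_Tu\|^2$. Since $d-2k\ge2D$, Lemma 6 shows that $S$ is invertible. Take $R_T=EA_TS^{-1}$. ∎

### 4.3 Minimum Depth for the Universal Approximation Property of Isotropic CNNs

We begin with the lower bound, which does not need Condition 1.

**Proposition 8.** *Let $D\ge2$, $d\ge\max(D,3)$, and $kN\le d+D-4$. There are an oriented set $K=\{x,y\}$ and a $1$-Lipschitz equivariant map $f$, for the maximum norms, such that*
$$\max_{x'\in K}\|F(x')-f(x')\|_\infty\ge\tfrac12$$
*for every activation function and every $F\in\Sigma^N_{c,c'}$.*

**Sketch of Proof.** The full proof is in Appendix A.3. For $D=2$, the receptive field is too small. For $D\ge3$, place two patterns near the corner $0$. The first, $w$, labels the axes by giving the pixels $e_1,\dots,e_D$ distinct values. The second, $u$, assigns to each permutation of $(0,1,\dots,D-1)$ its sign. The inputs $w+u$ and $w-u$ differ in the handedness of $u$ relative to $w$.

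Consider the units that influence the output at the opposite corner. A unit whose pixel has distinct coordinates is too far away to see $w$. Every other unit lies on a mirror, which hides the sign of $u$. The two inputs therefore give the same output at that corner. ∎

The main proposition states that no further depth is needed.

**Proposition 9.** *If $kN\ge d+D-3$, then every pixel of $\Omega^\circ$ is $(N-1)$-complete.*

We first find two complete pixels near the center. Choose an integer $m\equiv n\pmod k$ with
$$H-3Dk-k+2\le m\le H-3Dk+1,$$
and put $\ell=(n-m)/k$. This choice and Condition 1 give $m\ge k$ and

$$m+D-2+2Dk\le H,\tag{1}$$
$$k(\ell-2D-1)\ge H,\tag{2}$$
$$H-m\le m+D-2-k.\tag{3}$$

Indeed, the upper bound on $m$ gives (1) and $k\ell\ge H+3Dk-1$, which implies (2). The lower bound on $m$ and Condition 1 give $2m\ge H+k-D+2$, which is (3). Define
$$q=(m+D-1,\,m+D-2,\,\dots,\,m),\qquad q^*=q-\mathbf 1+e_D .$$
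The coordinates of $q$ are distinct. The only repetition in $q^*$ is $q^*_{D-1}=q^*_D=m$.

**Lemma 10.** *Let $z\in[m,m+D+k-2]^D$, $l\ge\ell-1$, and $\chi_l(x,z)=\chi_l(y,z)$. Assume one of the following.*

- *(a) The coordinates of $z$ are distinct.*
- *(b) $z=q^*$, $l=\ell$, and $x=y$ outside $Z=\{a\in\Omega:a_{D-1}=a_D=n\}$.*

*Then $x(a)=y(a)$ for every pixel $a$ with $a_i\le z_i+kl$ for all $i$.*

The proof, in Appendix A.4, extends the agreement of colors from $z$ to a cube with $2D$ points on each side and then applies Corollary 7.

**Lemma 11.** *The pixels $q$ and $q^*$ are $\ell$-complete.*

**Proof.** By Lemma 5, (2), and (C2), it suffices to compare colors at the same pixel. If $\chi_\ell(x,q)=\chi_\ell(y,q)$, then Lemma 10(a) gives $x=y$, because $q_i+k\ell\ge n$ for all $i$.

Now suppose that $\chi_\ell(x,q^*)=\chi_\ell(y,q^*)$. Let $\tau$ exchange the last two coordinates, so that $\tau q^*=q^*$. Put $v=k\mathbf 1-e_D$ and $z=q^*+v$. The coordinates of $z$ are distinct.

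We determine the neighbors $q^*+v'$ that lie in $Gz$ and have $v'$ of the same type as $v$. By (1), their coordinates are at most $H$, so they are coordinate permutations of $z$. Comparing coordinate sums gives $v'=k\mathbf 1-e_i$ for some $i$. Comparing smallest coordinates gives $i\in\{D-1,D\}$. Thus these neighbors are exactly $z$ and $\tau z$.

By (C4) and Lemma 5, the unordered pair of colors of level $\ell-1$ at $z$ and $\tau z$ is the same for $x$ and $y$. After replacing $y$ by $\tau y$ if necessary, the colors agree at both pixels. This replacement does not change $\chi_\ell(y,q^*)$.

Lemma 10(a) at $z$ gives $x=y$ on $\{a_D<n\}$. At $\tau z$, it gives $x=y$ on $\{a_{D-1}<n\}$. Lemma 10(b) then gives $x=y$ everywhere. ∎

Completeness can be passed from pixel to pixel within the chamber
$$\Lambda=\{a\in\Omega:H\ge a_1\ge\dots\ge a_D\}.$$

**Lemma 12.** *Let $a,b\in\Lambda$ be neighbors. Assume that $a_i=a_j$ implies $b_i=b_j$, and that $a_i=n/2$ implies $b_i=n/2$. If $a$ is $l$-complete and $l\ge\ell$, then $b$ is $(l+1)$-complete.*

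The proof is in Appendix A.5.

**Proof Sketch of Proposition 9.** The full proof is in Appendix A.6. Every pixel of $\Lambda\cap\Omega^\circ$ other than $k\mathbf 1$ can be reached from $q$ in $N-1-\ell$ steps of the kind allowed by Lemma 12. The corner $k\mathbf 1$ may be one unit too far from $q$, but it can be reached from $q^*$. ∎

**Proof of Theorem 1.** Necessity is Proposition 8. For sufficiency, we may take $c'=1$, since networks can be run in parallel. Given a continuous equivariant $f$, define
$$\varphi_T(x,a)=\big(R_Tf(x)\big)(a).\tag{4}$$
These functions are continuous, vanish for $a\notin\Omega^\circ$, and satisfy $\varphi_T(gx,ga)=\varphi_T(x,a)$.

Suppose that $\chi_{N-1}(x,a)=\chi_{N-1}(y,a')$. If $a$ or $a'$ lies in $\Omega^\circ$, then Proposition 9 gives $\varphi_T(x,a)=\varphi_T(y,a')$. Otherwise both values are zero. By Lemma 4, $\varphi_T\in\mathcal A_{N-1}$ on any compact $K$. Hence $f=\sum_TA_T\varphi_T\in\overline{\mathcal V_N}$. ∎

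**Proof of Corollary 3.** Let $K$ be oriented. A continuous map on $K$ extends equivariantly to the disjoint union $\bigcup_g gK$. Extend it to $X_c$ by Tietze's theorem and average over $G$. The result is a continuous equivariant extension, to which Theorem 1 applies. Necessity follows from Proposition 8. ∎

**Remark 13.** The extra layers are caused by isotropy and not by equivariance. If $F$ is a CNN with unrestricted kernels, then $|G|^{-1}\sum_g g^{-1}\circ F\circ g$ is an equivariant CNN of the same depth. For $k=1$, the theorem of Hwang and Kang therefore gives equivariant approximants of depth $d-1$.

The choice of padding also matters. Cyclic, reflection, and replication padding keep constant tensors constant, as Cai and Tai (2026) note. With these paddings, no network approximates the equivariant map that always returns the indicator of $\Omega^\circ$.

**Remark 14.** Some assumption on the size of the grid is necessary. Let $d=2$, $D=4$, and $k=1$, and consider two perfect colorings of the four-dimensional cube:
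$$x(a)=(-1)^{a_1+a_2},\qquad y(a)=(-1)^{(a_1+a_2)(a_3+a_4)+a_1+a_3}.$$
The adjacency matrix of this cube annihilates both, and every $A_T$ is a polynomial in that matrix. Hence the number of $T$-neighbors sharing the value of a pixel is the same at all pixels of both inputs. By induction, every color depends only on the value of the pixel. However, $y\notin Gx$, because its exponent is not affine modulo $2$. On this grid, no depth gives the equivariant UAP.

### 4.4 Minimum Depth for Approximation in $L^p$

The inputs of Proposition 8 have many repeated values. When all values are distinct, they can serve as names for the pixels, and the obstruction disappears.

**Lemma 15.** *Let $kl\ge n-k$ and $a\in\Omega^\circ$, and let $x,y:\Omega\to\mathbb R^c$ be injective. If $\chi_l(x,a)=\chi_l(y,a')$, then $(y,a')=(gx,ga)$ for some $g\in G$.*

The proof is in Appendix B.

**Proof of Theorem 2.** If $kN<n$, the output at $n\mathbf 1$ does not depend on $x(0)$. On the unit cube of $X_c$, the sum of all entries of $x$ has positive $L^p$ distance from the functions that do not depend on $x(0)$. Writing this sum at every pixel defines an equivariant map that cannot be approximated.

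Now let $kN\ge n$ and $c'=1$, and define $\varphi_T$ by (4). Let $M$ bound all $|\varphi_T|$ on $K\times\Omega$. Non-injective tensors form a null set. Thus, for $\epsilon>0$, there is a compact set $K'\subset K$ of injective tensors such that $K\setminus K'$ has measure less than $\epsilon$.

By Lemma 15, each $\varphi_T$ depends only on $\chi_{N-1}$ on $K'\times\Omega$. By Lemma 4, it is approximated there within $\epsilon$ by a finite linear combination of functions $\sigma(F(x)(a))$ with $F\in\Sigma^{N-1}_{c,1}$. Truncate this combination at $\pm M$, and call the result $\psi_T$.

On all of $K\times\Omega$, the function $\psi_T$ is continuous and depends only on $\chi_{N-1}$. Lemma 4, now applied to $K$, gives $\sum_TA_T\psi_T\in\overline{\mathcal V_N}$. This function differs from $f$ by at most $(2k+1)^D\epsilon$ on $K'$ and by at most $2(2k+1)^DM$ on $K\setminus K'$. Let $\epsilon\to0$. ∎

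## 5. Conclusion

On sufficiently large cubic grids, zero-padded CNNs do not need directional kernels to be universal among equivariant maps. In the uniform norm, the receptive radius $kN$ must exceed the grid diameter $d-1$ by at least $D-2$, and this is enough. In $L^p$, no excess is needed.

We have not optimized Condition 1, and the smallest side length for which Theorem 1 holds remains open. We also give no bound on the number of channels and do not treat grids with unequal sides.

## Appendix A. Proofs in Sections 4.2 and 4.3

### A.1 Proof of Lemma 4

For (1), the first layer is an affine function of $\chi_1$. Each later layer sums functions of the previous colors over the sets $\Gamma_T(a)$. The claim follows by induction.

For (2), running networks in parallel shows that $\mathcal V_l$ is a vector space containing the constants. Since $A_T(\sigma\circ\varphi)\in\mathcal V_{l+1}$ for $\varphi\in\mathcal V_l$, the last assertion of the lemma follows.

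By Leshno et al. (1993), for continuous non-polynomial $\sigma$, the span of the functions $\xi\mapsto\sigma(\langle w,\xi\rangle+\theta)$ is dense in $C(\mathbb R^r)$ for uniform convergence on compact sets. Therefore $\mathcal A_l$ is the closure of the set of functions $\Phi(\varphi_1,\dots,\varphi_r)$ with $\Phi$ continuous and $\varphi_i\in\mathcal V_l$. It is a closed unital algebra.

By the Stone–Weierstrass theorem, $\mathcal A_l$ consists of the continuous functions that agree at any two points not separated by $\mathcal V_l$. In view of (1), it remains to show that $\mathcal V_l$ separates points with different colors $\chi_l$.

This is clear for $l=1$. Assume it for $l$, and suppose that $\chi_{l+1}(x,a)\ne\chi_{l+1}(y,a')$. For some type $T$, some color $\gamma$ of level $l$ has different multiplicities on $\Gamma_T(a)$ in $x$ and on $\Gamma_T(a')$ in $y$. Only finitely many colors occur in $x$ and $y$. The algebra $\mathcal A_l$ therefore contains a function $\varphi$ equal to $1$ on $\gamma$ and to $0$ on the others. Then $A_T\varphi\in\overline{\mathcal V_{l+1}}$ separates the two points, so some element of $\mathcal V_{l+1}$ does too. ∎

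### A.2 Proof of Lemma 5

Put $h_i(a)=\min(a_i,n-a_i)$ and $\nu_r(a)=\#\{i:h_i(a)<r\}$. The numbers $\nu_1(a),\dots,\nu_H(a)$ determine the multiset of the $h_i(a)$, and hence the orbit $Ga$. We show by induction on $l\ge2$ that $\chi_l(x,a)$ determines $\nu_r(a)$ for all $r\le\min(k(l-1),H)$.

For $j\in[1,k]$, let $T_j$ be the type of $je_1$. Since $k\le H$, we have $|\Gamma_{T_j}(a)|=2D-\nu_j(a)$. This proves the case $l=2$.

For the induction step, let $r=k(l-1)\ge k$, and take $j\in[1,k]$ with $r+j\le H$. A $T_j$-neighbor $b$ of $a$ satisfies $\nu_r(b)>\nu_r(a)$ exactly when it is obtained by moving a coordinate with $r\le h_i(a)<r+j$ toward its nearer face. Each such move stays in $\Omega$, because $r\ge j$. The number of these neighbors is thus $\nu_{r+j}(a)-\nu_r(a)$. By the induction hypothesis, both this number and $\nu_r(a)$ can be read from $\chi_{l+1}(x,a)$. ∎

### A.3 Proof of Proposition 8

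We use one input channel and set any others to zero. Let $w(e_i)=i+1$ for $i\in[1,D]$, and let $w$ vanish elsewhere. For $D=2$, let $u$ be the indicator of the pixel $0$. For $D\ge3$, put $\rho=(0,1,\dots,D-1)$, let $u(\pi\rho)=\operatorname{sgn}\pi$ for each coordinate permutation $\pi$, and let $u$ vanish elsewhere. Define
$$x=w+u,\qquad y=w-u .$$

The supports of $w$ and $u$ are disjoint. In both $x$ and $y$, the value $i+1$ occurs only at $e_i$. A symmetry that maps one of these tensors into $\{x,y\}$ must therefore fix $e_1,\dots,e_D$. It also fixes $o$, which lies outside their affine span, so it is the identity. Thus $\{x,y\}$ is oriented and $y\notin Gx$.

We claim that
$$\chi_N(x,n\mathbf 1)=\chi_N(y,n\mathbf 1).\tag{5}$$
For $D=2$, this follows from (C3), since $kN\le n-1$.

Let $D\ge3$. Call a pixel *regular* if its coordinates are distinct, and *singular* otherwise. For $l\in[0,N]$, put
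$$P_l=\{a\in\Omega:\min_i a_i\ge n-k(N-l)\}.$$
These sets are invariant under coordinate permutations. For $l\ge1$, all neighbors of a pixel in $P_l$ lie in $P_{l-1}$.

If $a\in P_l$ is regular, the assumption $kN\le n+D-3$ gives
$$\max_i a_i\ge n-k(N-l)+D-1\ge kl+2 .$$
Hence $w$ vanishes on $B(a,kl)$. For any transposition $\tau$, the same holds at $\tau a$, and $\tau u=-u$. By (C2) and (C3),
$$\chi_l(x,a)=\chi_l(u,a)=\chi_l(-u,\tau a)=\chi_l(y,\tau a).\tag{6}$$

We now prove by induction on $l$ that $\chi_l(x,a)=\chi_l(y,a)$ for every singular $a\in P_l$. For $l=0$, this holds because $u(a)=0$.

For $l\ge1$, choose a transposition $\tau$ that fixes $a$. On the neighbors of $a$, define $\beta b=b$ if $b$ is singular and $\beta b=\tau b$ if $b$ is regular. This is a type-preserving bijection. The induction hypothesis and (6) give $\chi_{l-1}(x,b)=\chi_{l-1}(y,\beta b)$ for every neighbor $b$. Property (C4) completes the induction. Since $n\mathbf 1\in P_N$ is singular, (5) follows.

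Finally, let every entry of $f(x')$ equal $\min_{g\in G}\|x'-gx\|_\infty$. This map is equivariant and $1$-Lipschitz. We have $f(x)=0$. The entries of $f(y)$ are at least $1$, because $x$ and $y$ have integer entries and $y\notin Gx$. By (5) and Lemma 4(1), every $F\in\Sigma^N_{c,c'}$ satisfies $F(x)(n\mathbf 1)=F(y)(n\mathbf 1)$. Its error is therefore at least $1/2$. ∎

### A.4 Proof of Lemma 10

For $r\in[0,2D-1]$, put
$$Q_r=z+(k-1)r\mathbf 1+[0,r]^D .$$
We show by induction that $\chi_{l-r}(x,\cdot)=\chi_{l-r}(y,\cdot)$ on $Q_r$. The case $r=0$ is the hypothesis.

Assume the claim for some $r\le2D-2$. By (1), all neighbors of pixels in $Q_r$ have coordinates at most $H$. Since $l-r-1\ge\ell-2D$, inequality (2) and Lemma 5 show that colors of level $l-r-1$ determine orbits.

Call a pixel *bad* if its colors of level $l-r-1$ in $x$ and $y$ differ. For $a\in Q_{r+1}$ and $J\subset[1,D]$, put
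$$I(a)=\{i:a_i=z_i+k(r+1)\},\qquad v_J=(k-1)\mathbf 1+\mathbf 1_J .$$
Suppose that $Q_{r+1}$ contains a bad pixel. Choose one, $a$, for which $I=I(a)$ has the smallest size. Then $b=a-v_I\in Q_r$, and the set $L=\{i:b_i=z_i+kr\}$ contains $I$.

Let $T$ be the type of $v_I$. By the induction hypothesis at $b$, the multisets of colors of level $l-r-1$ on $\Gamma_T(b)$ agree for $x$ and $y$. Since these colors determine orbits, the multisets on $\Gamma_T(b)\cap Ga$ agree as well. This set must therefore contain a second bad pixel $a'\ne a$.

Both $a$ and $a'$ have coordinates at most $H$, so $a'$ is a coordinate permutation of $a$. Hence $a'-b$ is a signed permutation of the non-negative vector $v_I$ with the same coordinate sum. It follows that $a'=b+v_J$ with $|J|=|I|$ and $J\ne I$. In particular, $a'\in Q_{r+1}$ and $I(a')=J\cap L$. The minimality of $|I|$ forces $J\subset L$.

For an indeterminate $t$, we have
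$$\sum_it^{a_i}=t^{k-1}\Big(\sum_it^{b_i}+(t-1)\sum_{i\in I}t^{b_i}\Big).$$
The same identity holds for $a'$ and $J$, and the two left sides are equal. Since $b_i=z_i+kr$ on $L$, we obtain
$$\sum_{i\in I}t^{z_i}=\sum_{i\in J}t^{z_i}.\tag{7}$$

In case (a), equation (7) gives $I=J$, a contradiction.

In case (b), property (C3) shows that every bad pixel is within maximum-norm distance $k(\ell-r-1)$ of $Z$. Its last two coordinates are therefore at least $m+k(r+1)$. Thus $D-1$ and $D$ belong to both $I$ and $J$. The other coordinates of $q^*$ are distinct, so (7) again gives $I=J$. This contradiction completes the induction.

The cube $Q_{2D-1}$ has $2D$ points on each side. By Corollary 7(1), $x=y$ at all pixels within maximum-norm distance $k(l-2D+1)$ of it. The upper corner of this enlarged box is $z+kl\mathbf 1$. Its lower corner has non-positive coordinates, because $Q_{2D-1}\subset[0,H]^D$ and $k(l-2D+1)\ge H$. ∎

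### A.5 Proof of Lemma 12

Suppose that $\chi_{l+1}(x,b)=\chi_{l+1}(y,b')$. By (C4), there is a pixel $a'$ such that $a'-b'$ has the same type as $a-b$ and $\chi_l(x,a)=\chi_l(y,a')$. Since $a$ is $l$-complete, we may apply a symmetry to $(y,a',b')$ and assume that $y=x$ and $a'=a$. Then $\|b'-a\|=\|b-a\|$, and $b'\in Gb$ by Lemma 5. It remains to show that $b'=b$.

Put $\alpha=o-a$, $\xi=o-b$, and $\xi'=o-b'$. The vectors $\alpha$ and $\xi$ have non-negative, non-decreasing coordinates, and $\xi'$ is a signed permutation of $\xi$. The equality of distances gives $\langle\alpha,\xi-\xi'\rangle=0$.

Set $\alpha_0=\xi_0=0$ and $s_j=\sum_{i\ge j}(\xi_i-\xi'_i)$. Each $s_j$ is non-negative. Summation by parts gives
$$0=\langle\alpha,\xi-\xi'\rangle=\sum_{j=1}^D(\alpha_j-\alpha_{j-1})s_j .$$
Thus $s_j=0$ whenever $\alpha_j>\alpha_{j-1}$. By the hypothesis on $a$ and $b$, we have $\xi_j=\xi_{j-1}$ for all other $j$. Therefore
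$$\langle\xi,\xi-\xi'\rangle=\sum_{j=1}^D(\xi_j-\xi_{j-1})s_j=0 .$$
Together with $\|\xi'\|=\|\xi\|$, this gives $\xi'=\xi$. ∎

### A.6 Proof of Proposition 9

Completeness is preserved by $G$, so it suffices to treat $b\in\Lambda\cap\Omega^\circ$. Put $s=N-1-\ell$. The assumption $kN\ge n+D-2$ gives
$$ks\ge m+D-2-k\ge0 .\tag{8}$$
We construct a path $a^0,\dots,a^s=b$ that starts at $q$ or $q^*$ and satisfies the hypotheses of Lemma 12 at each step. Lemma 11 then shows that $b$ is $(\ell+s)$-complete, as required.

**Case 1: $b\ne k\mathbf 1$.** Here $b_1\ge k+1$, so $q_i-b_i\le m+D-2-k$ for all $i$. Also $b_i-q_i\le H-m$. By (3) and (8), $\|b-q\|_\infty\le ks$. For $r\in[0,s]$, define
$$a^r_i=\operatorname{median}(q_i-kr,\ b_i,\ q_i+kr).$$
Each coordinate moves from $q_i$ toward $b_i$ by at most $k$ per step, and stays at $b_i$ once it arrives. Since the median is monotone in its arguments, the path lies in $\Lambda$.

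Suppose that $a^r_i=a^r_j$ with $i<j$. If $a^r_i<b_i$, then $a^r_i=q_i+kr>q_j+kr\ge a^r_j$, which is impossible. If $a^r_j>b_j$, then $a^r_j=q_j-kr<q_i-kr\le a^r_i$, which is also impossible. Hence
$$b_i\le a^r_i=a^r_j\le b_j\le b_i .$$
Both coordinates have arrived, so they remain equal.

Likewise, $a^r_i=n/2$ is possible only after arrival, because $q_i<n/2$ and $b_i\le n/2$. Thus Lemma 12 applies at every step.

**Case 2: $b=k\mathbf 1$.** Put $a^0=q^*$ and $a^{r+1}_i=\max(a^r_i-k,\,k)$. The path lies in $\Lambda$, equal coordinates remain equal, and no coordinate equals $n/2$. Since $\max_iq^*_i=m+D-2$, inequality (8) gives $a^s=b$. ∎

## Appendix B. Proof of Lemma 15

Put $Q=B(a,2Dk)$ and $j=l-2D$. The box $Q$ has at least $2D$ points on each side. By Condition 1,
$$k(j-1)\ge n-(2D+2)k\ge H .$$
In particular, $j\ge2$, and colors of level $j$ determine orbits.

Every $b\in Q$ is reached from $a$ in $2D$ steps between neighbors. Repeated use of (C4) gives a pixel $\pi(b)$ with
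$$\chi_j(x,b)=\chi_j(y,\pi(b)).$$
By (C1), $\pi(b)$ is the unique pixel at which $y$ takes the value $x(b)$. Hence $\pi$ is well defined and injective, and $\pi(a)=a'$. One more use of (C4) shows that $\pi$ maps neighbors in $Q$ to neighbors of the same type. Lemma 5 gives $\pi(b)\in Gb$.

Thus $\pi$ preserves all Euclidean distances between the vertices of each unit cube in $Q$. On each such cube, it agrees with an isometry of $\mathbb R^D$. The isometries of two cubes with a common facet are either equal or differ by the reflection in that facet. The second possibility contradicts injectivity. Hence $\pi$ is the restriction of a single isometry $g$.

For every $b\in Q$, we have $\|b-g^{-1}o\|=\|gb-o\|=\|b-o\|$. Since $Q$ affinely spans $\mathbb R^D$, this gives $go=o$. The linear part of $g$ preserves the type of $e_1$, so it is a signed permutation. Therefore $g\in G$.

By (C2), $\chi_j(x,\cdot)=\chi_j(g^{-1}y,\cdot)$ on $Q$. Corollary 7(1) gives $x=g^{-1}y$ on $B(a,kl)$. This set is all of $\Omega$, because $a\in\Omega^\circ$ and $kl\ge n-k$. ∎
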